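# Inner and Outer Bounds for the Gaussian Cognitive Interference Channel with I.I.D. Phase Errors, and Its Approximate Capacity for All Gains

Claude

*Autonomous unpublished manuscript*

**Abstract**

The capacity region of the Gaussian cognitive interference channel is known to within one bit when the transmitters know the channel phases exactly. We determine the approximate capacity region without this assumption. The transmitters know all gain magnitudes, the receivers know the channel, and the phase of the link from the primary transmitter to the cognitive receiver is known at the transmitters to $B$ bits, with an i.i.d. uniform error.

We give an explicit region, valid for all gains and powers, that is within a universal constant of capacity when the phase is completely unknown ($B=0$). For general $B$ and every $\varepsilon>0$, the gap is at most a constant plus $\min\{B,\varepsilon\log^+\mathrm{SNR}+C_\varepsilon\}$. This determines the generalized degrees of freedom region for every phase accuracy. Up to a constant, total ignorance of the phase costs at most half of the cognitive rate and none of the primary rate. The bound for growing $B$ uses the Wang–Zahl volume estimate, and it implies in turn that Kakeya sets in $\mathbb R^3$ have Minkowski dimension three.

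## I. Introduction

In the *cognitive interference channel* [2], two links share a medium and one transmitter, called *cognitive*, knows the message of the other, called *primary*. With this knowledge it can pre-code against the primary signal. Pre-coding also requires the phase with which that signal reaches the cognitive receiver. This phase depends on the oscillators of two separate radios and is much harder to track than a signal strength. We ask which rate pairs remain achievable when it is known coarsely or not at all.

### A. Past work

**Known phases.** Capacity was found in weak interference in [3], [4] and in very strong interference in [5]. Rini, Tuninetti and Devroye [1] found it in further regimes, and to within one bit for all complex gains. They also noted that no bound on $2R_1+R_2$ was known for this channel.

**Dirty paper coding with uncertain phase.** Grover and Sahai [6] identified phase uncertainty as an obstacle to cognitive transmission and bounded the rate of the cognitive link. Rini and Shamai [7] studied dirty paper channels with phase fading. In these works the interference is a prescribed state sequence. In our problem it is a codeword, whose structure may be chosen to help the cognitive link and which must be decoded at another receiver.

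**Finite precision channel knowledge.** The aligned image sets of Davoodi and Jafar [8] give tight degrees of freedom bounds when the unknown coefficients have a bounded density. They were applied to transmitter cooperation in [9]. A complex gain of known magnitude has no density in the plane, so these bounds do not cover phase errors. At the other extreme, alignment is possible when the gain takes finitely many values [10].

### B. Contributions

All results concern the model of Section II, with known magnitudes and i.i.d. uniform phase errors that are known at the receivers.

A) **An outer bound for all gains.** Every code has a parameter $\tau\in[0,1]$ that controls both how much of the primary signal is hidden from the cognitive receiver and which signal levels that receiver loses.

B) **A matching inner bound.** Rate splitting is combined with zero-forcing for a fraction $1-\tau$ of the time and with conjugate transmission for a fraction $\tau$.

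C) **The approximate capacity region.** The gap is a universal constant for $B=0$, and is independent of gains and powers for every fixed $B$. It is $o(\log\mathrm{SNR})$ uniformly in $B$.

D) **The value of phase knowledge.** To this accuracy, each channel needs either no phase knowledge or $\frac12\log\min\{\mathrm{SNR},\mathrm{INR}\}$ bits of it, measured at the cognitive receiver, to retain the region of [1]. Without phase knowledge, the boundary can have a $2R_1+R_2$ edge, and also edges whose slopes vary continuously with the gains.

### C. Organization

Section II gives the model. Sections III and IV contain the outer and inner bounds, and Section V compares them. Section VI concludes. The geometric proofs are in the Appendices.

## II. Channel model and known results

### A. Notation

- Logarithms are in base 2, $x^+=\max\{x,0\}$, and $\log^+x=\log\max\{x,1\}$.
- $z^*$ is the conjugate of $z$, and $\langle z\rangle$ is a nearest Gaussian integer. Vectors are rounded coordinatewise.
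- Constants in $O(\cdot)$ are absolute, and $C_\varepsilon$ depends only on $\varepsilon$. We do not optimize them.
- Two regions are *within $\Delta$* of each other if, for every $(R_1,R_2)$ in either one, $((R_1-\Delta)^+,(R_2-\Delta)^+)$ lies in the other.

### B. The Gaussian channel with phase errors

The outputs are
$$
Y_1=X_1+a\,e^{j\Theta}X_2+Z_1,\qquad Y_2=|b|\,e^{j\Phi}X_1+X_2+Z_2,
$$
with $Z_i\sim\mathcal N_{\mathbb C}(0,1)$. The messages $W_1,W_2$ are independent and uniform. The cognitive codeword $X_1^N$ is a function of both, and the primary codeword $X_2^N$ is a function of $W_2$. Their average powers are at most $P_1,P_2>0$. Receiver $i$ must decode $W_i$ with vanishing average error probability.

The phase $\Theta$ is i.i.d. and uniform on $[-\pi2^{-B},\pi2^{-B}]$, where $0\le B\le\infty$. The phase $\Phi$ is i.i.d. with any law. The two sequences are independent of each other and of the messages and noises, and only the receivers know them. The channel of [1] is the case $\Theta=\Phi=0$.

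Define
$$
n_{11}=\log^+P_1,\quad n_{12}=\log^+(|a|^2P_2),\quad n_{21}=\log^+(|b|^2P_1),\quad n_{22}=\log^+P_2,
$$
and
$$
\begin{gathered}
M_1=\max\{n_{11},n_{12}\},\qquad M_2=\max\{n_{21},n_{22}\},\qquad L=\min\{n_{11},n_{12}\},\\
m=(n_{11}-n_{21})^+,\qquad r=\min\{n_{12}-n_{22},\,n_{11}-n_{21}\},\qquad k=\min\{2B,L\}.
\end{gathered}
$$

We use the scaled inputs $X=2^{n_{11}/2}X_1/\sqrt{P_1}$ and $V=2^{n_{12}/2}e^{j\angle a}X_2/\sqrt{P_2}$, whose powers are at most $2^{n_{11}}$ and $2^{n_{12}}$. Put
$$
T=X+e^{j\Theta}V,\qquad F=\alpha X+\beta V,\tag{1}
$$
where $\alpha=2^{(n_{21}-n_{11})/2}e^{j\Phi}$ and $\beta=2^{(n_{22}-n_{12})/2}e^{-j\angle a}$. Then $\max\{|\alpha|,|\beta|\}=2^{-r/2}$.

If all four links are received above the noise level, $T$ and $F$ are the noiseless outputs. In general they differ from these outputs by linear functions of the inputs of power at most 4.

### C. Known results

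The first result is a coarse form of [1, Th. II.1, II.2 and VI.1].

**Theorem II.1. Known phases.** *For $\Theta=\Phi=0$, the capacity region is within $O(1)$ of*
$$
\mathcal R^{\rm coh}=\{(R_1,R_2)\ge0:\ R_1\le n_{11},\ R_2\le M_2,\ R_1+R_2\le M_2+m\}.
$$

A *$\delta$-tube* is the $\delta$-neighborhood of a unit segment in $\mathbb R^3$. Write $v_\delta$ for its volume. Tubes are *essentially distinct* if their pairwise intersections have volume at most $v_\delta/2$.

**Theorem II.2. Wang–Zahl [11, Cor. 1.10].** *For every $\varepsilon>0$ there is an exponent $q$ such that the following holds for all sufficiently small $\delta$. Consider $M$ essentially distinct $\delta$-tubes in the unit ball, such that every convex set $\mathcal W$ contains at most $\Gamma\,{\rm vol}(\mathcal W)/v_\delta$ of them. Choose a measurable subset of each tube, with volumes summing to at least $\lambda Mv_\delta$. Then the union of these subsets has volume at least $\delta^\varepsilon\lambda^q\,\Gamma^{-1}Mv_\delta$.*

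Theorem II.2 is not needed for the constant gap at fixed $B$.

## III. Outer bounds

### A. The region

For $\tau\in[0,1]$ let
$$
\begin{aligned}
\varphi_\tau(x)&=x-\tfrac\tau2\min\{x,L-k\},\\
h_\tau(s)&=(1-\tau)(k-s)^++\tfrac\tau2\big[(L-s)^++(L-k-s)^+\big].
\end{aligned}
$$
Let $\mathcal R_\tau$ be the set of nonnegative pairs satisfying
$$
\begin{align}
R_1&\le\varphi_\tau(n_{11}),\tag{2a}\\
R_2&\le M_2,\tag{2b}\\
R_1+R_2&\le M_2+\varphi_\tau(m),\tag{2c}\\
R_1+R_2&\le\varphi_\tau(M_1)+h_\tau(r),\tag{2d}\\
2R_1+R_2&\le\varphi_\tau(M_1)+\varphi_\tau(m)+n_{21}+h_\tau(r+n_{21}),\tag{2e}
\end{align}
$$
and let $\mathcal R=\bigcup_\tau\mathcal R_\tau$. Note that $\mathcal R\subseteq\mathcal R^{\rm coh}$.

**Theorem III.1. Outer bound.** *For every $\varepsilon>0$ there is $C_\varepsilon$ such that the following holds with*
$$
\gamma=\min\{B,\ \varepsilon(L-k)+C_\varepsilon\}.
$$
*Every achievable pair satisfies, for some $\tau\in[0,1]$, the bounds (2a)–(2c) up to an additive $O(1)$, and the bounds (2d)–(2e) up to an additive $\gamma+O(1)$.*

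### B. Entropy profiles of a code

Fix a code of length $N$, and regard $X,V,T,F$ as vectors. For a vector $G$ write $G_x=2^{-x/2}G$, and define
$$
K(G|G')=\tfrac1N H\big(\langle G\rangle\,\big|\,\langle G'\rangle,\Theta^N,\Phi^N\big).
$$
Let $K_1$ and $K_2$ denote the same quantity with further conditioning on $W_1$ and $W_2$, respectively.

We repeatedly use the following *rounding rule*. If $\mathbb E\|G-\widehat G\|^2=O(N2^x)$ for some $x\ge0$ and some function $\widehat G$ of the conditioning variables, then the normalized conditional entropy of $\langle G\rangle$ is at most $x+O(1)$. This is the maximum entropy bound applied to the lattice vector $\langle G\rangle-\langle\widehat G\rangle$.

Define the two profiles
$$
f(y)=K_1(T_y),\qquad g(\ell)=K_1(V_\ell|T).
$$
The first measures the interference at receiver 1 above level $y$. The second measures how much of the primary signal above level $\ell$ that receiver fails to resolve. The rounding rule shows that $f$ is nonincreasing up to $O(1)$, and that
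$$
K_1(V_L|T_y)=O(1)\qquad(0\le y\le L).\tag{3}
$$
Indeed, either $V_L$ or $X_L$ has power at most one, and $V_L=e^{-j\Theta}(T_L-X_L)$.

Say that $G$ has *resolution $s$* if $G=\alpha'X+\beta'V$ coordinatewise, with coefficients that depend only on $\Phi^N$ and have modulus at most $2^{-s/2}$. Thus $F$ has resolution $r$.

**Lemma III.2. Projection bound.** *Suppose $k=2B$, $y\ge0$, $s\ge k+y$ and $k+y\le\ell\le L$. If $G$ has resolution $s$, then*
$$
K_1(G)\le f(y)+K_1(V_\ell|T_y)+\Big(\frac{\ell+y}2-s\Big)^++\gamma+O(1).
$$

*Proof:* See Appendix A. ∎

The next lemma compares the outputs for two values of the gain, as is done for compound channels in [12], [13]. Here the distance between the two values selects the levels being compared.

**Lemma III.3. Comparison of levels.** *Suppose $k=2B$, $y\ge0$, $\ell\ge k+y$ and $w>0$. Then*
$$
g(\ell)-g(\ell+w)\le f(y)-f(y+w)+O(1).
$$

*Proof:* Divide the range of $\Theta$ into $2\lceil2^{(\ell-y-k)/2}\rceil$ equal intervals. Pair adjacent intervals and exchange each pair by translation. Applied at every time, this bijection produces a sequence $\Theta'$ with the law of $\Theta$. The shift is at most $\pi$, and lies between $\frac\pi22^{(y-\ell)/2}$ and $\pi2^{(y-\ell)/2}$.

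For $T'=X+e^{j\Theta'}V$ we therefore have
$$
T'_y-T_y=\chi V_\ell,\qquad T'_{y+w}-T_{y+w}=\chi V_{\ell+w},
$$
where $\chi$ is a function of the phase and $1\le|\chi|\le\pi$. By the rounding rule,
$$
\begin{aligned}
g(\ell)-g(\ell+w)&\le K_1(V_\ell|V_{\ell+w},T)\\
&\le K_1(T'_y|V_{\ell+w},T)+O(1)\\
&\le K_1(T'_y|T'_{y+w})+O(1).
\end{aligned}
$$
The inputs are independent of the phases, so the last entropy equals $K_1(T_y|T_{y+w})=f(y)-f(y+w)+O(1)$. ∎

We now extract one parameter that works at every level and resolution. Put $\psi_\tau(s)=h_\tau(s)-\tau(L-k)/2$.

**Lemma III.4.** *For every code there is $\tau\in[0,1]$ such that*
$$
f(0)-f(y)\ge\tfrac\tau2\min\{y,L-k\}-O(1)\qquad\text{for all }y\ge0,\tag{4}
$$
*and, for every real $s$ and every $G$ of resolution $s$,*
$$
K_1(G)-f(0)\le\psi_\tau(s)+\gamma+O(1).\tag{5}
$$

*Proof:* If $G$ has resolution $s<k$, then $G_{k-s}$ has resolution $k$ and
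$$
K_1(G)\le K_1(G_{k-s})+k-s+O(1).\tag{6}
$$

*Case $L\le2k$.* Take $\tau=0$, so that (4) holds. For $s\ge k$, we obtain (5) from (3) and Lemma III.2 with $\ell=L$, $y=0$. If $k\ne2B$ that lemma is not needed: then $k=L$, and $G$ is a combination of $T$ and $V_L$ with bounded coefficients. For $s<k$ use (6).

*Case $L>2k$: choice of $\tau$.* Here $k=2B$. For intervals $I=[x,x']$ and $J=[z,z']$ in $[k,L]$, define
$$
\Lambda(I\times J)=|I|\,\big(g(z)-g(z')\big)-|J|\,\big(f(x-k)-f(x'-k)\big).
$$
This function is additive when a rectangle is cut in two. By Lemma III.3, a square of side $w$ with $\min I\le\min J$ has $\Lambda\le c_0w$, for an absolute constant $c_0$.

Suppose $\max I\le\min J$, and cut $I\times J$ into squares by Euclid's algorithm. Each removal reduces the half-perimeter by the side of the removed square, so the sides sum to at most $|I|+|J|$. If the algorithm does not terminate, both sides of the remainder tend to zero. So does its value of $\Lambda$, because $f$ and $g$ are bounded for a fixed code. Hence $\Lambda(I\times J)\le c_0(|I|+|J|)$.

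Now let $I=[k,k+y]$ and $J=[\ell,L]$, with $0<y\le L-k$ and $k\le\ell<L$. If they overlap in $S=[\ell,k+y]$, split $I\times J$ into
$$
[k,\ell]\times J,\qquad S\times S,\qquad S\times[k+y,L].
$$
The preceding bounds apply to each piece. With $c=2c_0$, we get in all cases
$$
\frac{g(\ell)-g(L)-c}{L-\ell}\le\frac{f(0)-f(y)+c}{y}.\tag{7}
$$
Enlarge $c$ so that the right side is nonnegative, and define
$$
\tau=\min\Big\{1,\ 2\sup_{k\le\ell<L}\frac{(g(\ell)-g(L)-c)^+}{L-\ell}\Big\}.
$$
Then (7) gives (4) for $y\le L-k$, and approximate monotonicity of $f$ gives it for larger $y$. If $\tau<1$, the definition and (3) also give
$$
g(\ell)\le\tfrac\tau2(L-\ell)+O(1)\qquad(k\le\ell\le L).\tag{8}
$$

*Case $L>2k$: proof of (5).* The function $\psi_\tau$ has slope $-1$ below $k$ and is constant above $L$. By (6), it suffices to treat $k\le s\le L$, where
$$
\psi_\tau(s)=\begin{cases}\tau(L/2-s),&k\le s\le L-k,\\ -\tau(s-k)/2,&L-k\le s\le L.\end{cases}
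$$
We apply Lemma III.2 as follows.

- If $s\le L/2$ and $\tau<1$, take $\ell=2s$, $y=0$, and use (8).
- If $s\le L/2$ and $\tau=1$, take $\ell=L$, $y=0$, and use (3).
- If $s>L/2$, take $\ell=L$ and $y=\min\{2s-L,s-k\}$. Then $K_1(G)\le f(y)+\gamma+O(1)$. Now use (4) and $\psi_\tau(s)=-\tau y/2$. ∎

### C. Proof of Theorem III.1

Given the phases and $\langle T\rangle$, the output $Y_1^N$ carries $O(N)$ bits about the messages, since the remaining signal has bounded power. The same holds for $\langle F\rangle$ and $Y_2^N$. Omitting terms that vanish as $N\to\infty$, Fano's inequality gives
$$
\begin{align}
R_1&\le K(T)-f(0)+O(1),\tag{9}\\
R_2&\le K(F)-K_2(F)+O(1)\le K_1(F)+O(1).\tag{10}
\end{align}
$$
The last step uses the independence of the messages. Also $K(T)\le M_1+O(1)$ and $K(F)\le M_2+O(1)$, which gives (2b).

Take $\tau$ from Lemma III.4. For $y\ge0$ we have $K(T)\le K(T_y)+y+O(1)$. Since the messages are independent and $V$ is a function of $W_2$,
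$$
K(T_y)-f(y)\le K_2(T_y)\le K_2(X_y)+O(1).
$$
Together with (4) and (9), this yields
$$
R_1\le K_2(X_y)+\varphi_\tau(y)+O(1).
$$
The choice $y=n_{11}$ gives (2a). For $y=m$ we have $2^{-m/2}\le|\alpha|$, so $K_2(X_m)\le K_2(F)+O(1)$. Adding (10),
$$
R_1+R_2\le K(F)+\varphi_\tau(m)+O(1),\tag{11}
$$
which gives (2c).

For the last two bounds, note that $M_1+\psi_\tau(s)=\varphi_\tau(M_1)+h_\tau(s)$. Adding (9) and (10), and applying (5) to $F$, gives (2d).

Finally, $G=2^{-n_{21}/2}\beta V$ has resolution $r+n_{21}$ and is independent of $W_1$ given the phases. As $\alpha X$ has power at most $2^{n_{21}}$,
$$
K(F)\le n_{21}+K(G)+O(1)=n_{21}+K_1(G)+O(1).
$$
Adding (9) and (11), and applying (5) to $G$, gives (2e). To conclude, let $N\to\infty$ along a subsequence on which $\tau$ converges. ∎

## IV. Inner bounds

**Theorem IV.1. Inner bound.** *There is an absolute constant $c$ such that $((R_1-c)^+,(R_2-c)^+)$ is achievable for every $(R_1,R_2)\in\mathcal R$.*

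We use Han–Kobayashi rate splitting [14] with the power split of [15]. Each message has a common part and a private part. The four parts are encoded by independent Gaussian codebooks, and the codewords are added.

It suffices to evaluate the scheme on the outputs (1). Passing to the true outputs changes each signal-plus-noise covariance matrix by a bounded factor, and hence each mutual information by $O(1)$.

All the variables in the following table are independent. Each has one eighth of the listed variance, so the power constraints hold. They are proper complex Gaussian, except that $A_1$ and $A_2$ are real Gaussian.

| Part | Added to $X$ | Added to $V$ | Variances |
|---|---|---|---|
| $1c$ | $D_c$ | $0$ | $2^{n_{11}}$ |
| $1p$ | $D_p$ | $0$ | $2^{n_{11}-n_{21}}$ |
| $2c$ | $E_1$ | $E_2$ | $2^{n_{11}},\ 2^{n_{12}}$ |
| $2p$, zero-forcing | $-A+A'$ | $A$ | $2^k,\ 1$ |
| $2p$, conjugate | $-(A_1+jA_2)^*$ | $A_1+jA_2$ | $2^L,\ 2^{L-k}$ |

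The conjugate mode is used in a fraction $\tau$ of the channel uses, and every codeword spans both modes. Until Section IV-D, assume $|\alpha|\le|\beta|/2$, so that $|\beta|^2=2^{-r}$.

### A. Zero-forcing mode

*Motivation: use the available phase accuracy at no cost to receiver 1.*

The part $2p$ reaches receiver 1 as $(e^{j\Theta}-1)A+A'$, which has power $O(1)$. It reaches receiver 2 as $(\beta-\alpha)A+\alpha A'$, whose power is at least a constant times $2^{k-r}$.

### B. Conjugate mode

*Motivation: send a stronger private signal while disturbing only one real dimension.*

This is a form of asymmetric complex signaling [16]. For $U=A_1+jA_2$,
$$
e^{j\Theta}U-U^*=2je^{j\Theta/2}\big(A_1\sin\tfrac\Theta2+A_2\cos\tfrac\Theta2\big).
$$
For every phase, the interference at receiver 1 thus lies on a real line and has power $O(2^{L-k})$. A proper signal whose power is of order $2^x$, $x\ge0$, supports a rate of at least $x-\frac12\min\{x,L-k\}-O(1)$ in its presence.

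Receiver 2 sees $\beta U-\alpha U^*$. Both singular values of this real-linear map are at least $|\beta|/2$. The eigenvalues of the received covariance are therefore at least a constant times $2^{L-r}$ and $2^{L-k-r}$.

### C. The achievable rates

Receiver 1 decodes $1c,1p,2c$ and treats $2p$ as noise. Receiver 2 decodes $2c,2p,1c$ and treats $1p$, which it receives below the noise level, as noise. Average the multiple access constraints over the two modes. Up to $O(1)$, they are implied by
$$
\begin{gathered}
R_{1p}\le\varphi_\tau(m),\qquad R_1\le\varphi_\tau(n_{11}),\qquad R_1+R_{2c}\le\varphi_\tau(M_1),\\
R_{1c}\le n_{21},\qquad R_{2p}\le h_\tau(r),\qquad R_{1c}+R_2\le M_2,\\
R_{1c}+R_{2p}\le n_{21}+h_\tau(r+n_{21}).
\end{gathered}\tag{12}
$$
The last line uses $\max\{n_{21},x-r\}=n_{21}+(x-r-n_{21})^+$.

Given $(R_1,R_2)\in\mathcal R_\tau$, choose
$$
R_{1c}=(R_1-\varphi_\tau(m))^+,\qquad R_{2p}=(R_1+R_2-\varphi_\tau(M_1))^+.
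$$
By (2a), $R_{2p}\le R_2$ and the first line of (12) holds. Next,
$$
R_{1c}\le\varphi_\tau(n_{11})-\varphi_\tau(m)\le n_{11}-m\le n_{21}.
$$
The rest of the second line follows from (2b)–(2d).

If $R_{1c}$ and $R_{2p}$ are both positive, the last line is (2e). Otherwise it follows from the second line and $h_\tau(r)\le n_{21}+h_\tau(r+n_{21})$. Reducing each of the four rates by a constant, and omitting parts whose rate reaches zero, absorbs the $O(1)$ terms.

### D. The case $|\alpha|>|\beta|/2$

Use only the zero-forcing mode, with $k$ replaced by $0$. Since $|\beta-\alpha|^2+|\alpha|^2\ge2^{-r}/2$, the argument above applies. The right sides of (2d) and (2e) are now at least
$$
(M_1+n_{21}-n_{11})+m\quad\text{and}\quad(M_1+n_{21}-n_{11})+m+n_{11}.\tag{13}
$$
The assumption $|\alpha|>|\beta|/2$ gives $M_1+n_{21}-n_{11}\ge M_2-2$. Thus all of $\mathcal R^{\rm coh}$, which contains $\mathcal R$, is achievable up to $O(1)$. This proves Theorem IV.1. ∎

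## V. Capacity to within a constant gap

Theorems III.1 and IV.1 together give the main result.

**Theorem V.1. Approximate capacity.** *For the channel of Section II-B, for all $a,b,P_1,P_2,B$ and every $\varepsilon>0$, the capacity region is within*
$$
O(1)+\min\{B,\ \varepsilon(L-2B)^++C_\varepsilon\}
$$
*of $\mathcal R$. In particular, the gap is a universal constant when $B=0$.*

The region $\mathcal R$ is homogeneous in $(n_{11},n_{12},n_{21},n_{22},B)$. When these parameters grow proportionally, its normalization is therefore the generalized degrees of freedom region.

**Corollary V.2. When the phase matters.** *Let $d=n_{22}-n_{21}-(n_{12}-n_{11})^+$.*

1. *If $d\le0$ or $2B\ge L$, then $\mathcal R=\mathcal R^{\rm coh}$, and the capacity region is within $O(1)$ of it.*
2. *Otherwise, at $R_1=n_{11}$, the largest $R_2$ in $\mathcal R$ is smaller than that in $\mathcal R^{\rm coh}$ by at least $\min\{d,L-2B\}$.*

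*Proof:* If $d\le0$, then $M_1+n_{21}-n_{11}\ge M_2$, and (13) shows that (2d)–(2e) are redundant at $\tau=0$. If $d>0$, then
$$
M_2=n_{22},\qquad r=n_{12}-n_{22},\qquad M_1+L-r=n_{11}+n_{22},\tag{14}
$$
which gives the same redundancy when $k=L$. Since (2a)–(2c) hold without $\gamma$, the first claim follows.

In the remaining case, $R_1=n_{11}$ forces $\tau=0$. Then (2e) reads $R_2\le M_2+m-n_{11}-\min\{d,L-k\}$. ∎

**Corollary V.3. Half of the cognitive rate survives.** *If $(R_1,R_2)$ is achievable for $\Theta=\Phi=0$, then $(R_1/2,R_2)$ is achievable up to $O(1)$ for $B=0$.*

*Proof:* By Theorem II.1 and Corollary V.2, we may assume $(R_1,R_2)\in\mathcal R^{\rm coh}$ and $d>0$. Then $R_1/2+R_2\le M_2+m/2$. Take $\tau=1$. Since $\varphi_1(x)\ge x/2$, the pair $(R_1/2,R_2)$ satisfies (2a)–(2c). By (14), the right sides of (2d) and (2e) are at least $M_2+n_{11}/2$ and $M_2+m$, so these bounds hold too. ∎

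*Example V.4.* Let $B=0$, $n_{11}=n_{12}=n_{22}=n$ and $n_{21}=\eta n$, with $0\le\eta<1$. The bounds (2d) and (2e) become
$$
R_1+R_2\le n+\tau n/2,\qquad 2R_1+R_2\le2n-\tau\eta n/2.
$$
Eliminating $\tau$ gives
$$
(2+\eta)R_1+(1+\eta)R_2\le(2+\eta)n.
$$
For small $\tau$, the point $\big(n-\tau(1+\eta)n/2,\ \tau(1+\eta/2)n\big)$ lies in $\mathcal R_\tau$ and meets this bound with equality. Hence every slope in $[-2,-3/2)$ occurs as an edge of $\mathcal R$. For $\eta=0$ we have $(n,n)\in\mathcal R^{\rm coh}$, so the factor $1/2$ in Corollary V.3 cannot be improved.

The last result explains why a Kakeya estimate is needed when $B$ grows.

**Proposition V.5.** *Consider $a=1$, $b=0$ and $P_1=P_2=2^{4B}$. The bound $R_1+R_2\le6B+o(B)$, which Theorem III.1 gives for this channel, implies that every compact Kakeya set in $\mathbb R^3$ has Minkowski dimension three.*

*Proof:* See Appendix C. ∎

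## VI. Conclusion and future work

We have approximated the whole capacity region of the Gaussian cognitive interference channel under i.i.d. uniform phase errors, for all gains, powers and phase accuracies. Two linear signaling modes suffice, and binning is not needed at this level of approximation.

We do not know whether the gap to $\mathcal R$ stays bounded when both $B$ and $L-2B$ grow. The outer bound also uses the independence of the phases over time, in Lemma III.2. It therefore does not cover an unknown phase that is constant over the whole block.

## Appendix A: Proof of Lemma III.2

**Lemma A.1.** *Let $\rho,\zeta\ge\kappa\ge1$, and let $\Theta$ be uniform on $[-\pi/\kappa,\pi/\kappa]$. Let $(X,V)\in\mathbb C^2$ be finitely supported and independent of $\Theta$, with $V$ in a disc of radius $\rho$. Put $T=X+e^{j\Theta}V$ and $G=\alpha'X+\beta'V$, for constants $|\alpha'|,|\beta'|\le1/\zeta$. Then*
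$$
H(\langle G\rangle)-H(\langle T\rangle|\Theta)\le\log\Big(1+\frac\rho{\zeta^2}\Big)+\min\Big\{\log\kappa,\ \varepsilon\log\frac\rho\kappa+C_\varepsilon\Big\}+O(1).
$$

*Proof:* Call $\langle G\rangle$ the label. For each possible label, independently draw one point from the conditional law of $(X,V)$ given that label. Looking up a random label in this table reproduces the law of $(X,V)$, and conditioning on the table cannot increase $H(\langle T\rangle|\Theta)$. We may thus assume that distinct support points have distinct labels. The left side is then $H(X,V|\langle T\rangle,\Theta)$.

*First bound.* This is an aligned image count in the manner of [8]. Fix a support point, and let another differ from it by $(d_X,d_V)$, with label difference $\nu$. They can have the same $\langle T\rangle$ only if $|d_X+e^{j\Theta}d_V|\le\sqrt2$. This has probability $O(\kappa/|d_V|)$, and it requires
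$$
|\nu|\le3+2|d_V|/\zeta\le3+4\rho/\zeta.
$$
In particular $|d_V|\ge\zeta|\nu|/4$ when $|\nu|\ge6$. The expected number of points with the same image is therefore at most
$$
O(1)+\sum_{6\le|\nu|\le3+4\rho/\zeta}O\Big(\frac{\kappa}{\zeta|\nu|}\Big)=O\Big(1+\frac{\kappa\rho}{\zeta^2}\Big).
$$
Jensen's inequality gives the first bound. It also gives the second when $\kappa<2$.

*Second bound, $\kappa\ge2$.* Let $\omega=\tan(\pi/2\kappa)$, which is of order $1/\kappa$, and set
$$
t=\frac{\tan(\Theta/2)}{\omega},\qquad p=X+V,\qquad u=j\omega(V-X).
$$
Then $t$ has density $O(1)$ on $[-1,1]$, and
$$
T=e^{j\Theta/2}\cos(\Theta/2)\,(p+tu).\tag{15}
$$
Let $D=\rho/\kappa$. By (15) and $p=T-(e^{j\Theta}-1)V$, both $\langle p+tu\rangle$ and $\langle p/D\rangle$ have entropy $O(1)$ given $(\langle T\rangle,\Theta)$. We may therefore condition on $\langle p/D\rangle$ and bound $H(p,u|\langle p+tu\rangle,t)$. Since $u=j\omega(2V-p)$, the conditional support $\Xi$ of $(p,u)$ has diameter $O(D)$.

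Let $Q\subset\mathbb C$ be a rectangle with sides $\sigma_1\ge\sigma_2\ge1$. We count the points of $\Xi$ in a translate of $Q\times Q$, and may assume $\sigma_1=O(D)$. We have
$$
G=\frac{\alpha'+\beta'}2\,p+\frac{\beta'-\alpha'}{2j\omega}\,u.
$$
So the values of $G$ lie in a rectangle with sides $O(\kappa\sigma_1/\zeta)$ and $O((\sigma_1+\kappa\sigma_2)/\zeta)$. As labels are distinct, the count is
$$
O\Big(\Big(1+\frac{\kappa\sigma_1}\zeta\Big)\Big(1+\frac{\sigma_1+\kappa\sigma_2}\zeta\Big)\Big)=O\Big(\sigma_1\sigma_2\Big(1+\frac\rho{\zeta^2}\Big)\Big),
$$
where we used $\kappa\le\zeta$ and $\kappa\sigma_1=O(\rho)$. The first expression also shows that a unit ball contains $O(1)$ points. Lemma B.1, with $\Gamma=O(1+\rho/\zeta^2)$, completes the proof. ∎

To prove Lemma III.2, let $A^N=\langle G\rangle$, $E^N=\langle T_y\rangle$ and $\Omega=(\langle V_\ell\rangle,W_1,\Phi^N,\Theta^N)$. Telescoping gives
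$$
H(A^N|\Omega)-H(E^N|\Omega)=\sum_{i=1}^N\big[H(A_i|A^{i-1},E_{i+1}^N,\Omega)-H(E_i|A^{i-1},E_{i+1}^N,\Omega)\big].
$$
In the $i$th term, $\Theta_i$ is independent of the inputs and of all the other conditioning variables jointly. Apply Lemma A.1 to the $i$th coordinate of $(X_y,V_y)$, with
$$
\kappa=2^{k/2},\qquad\rho=2^{(\ell-y)/2},\qquad\zeta=2^{(s-y)/2}.
$$
This gives
$$
K_1(G|V_\ell)\le K_1(T_y|V_\ell)+\Big(\frac{\ell+y}2-s\Big)^++\gamma+O(1).
$$
Adding $K_1(V_\ell)$ to both sides proves the lemma. ∎

## Appendix B: An entropy form of the Wang–Zahl estimate

Entropy formulations of Kakeya problems appear, for example, in [17]. We need the following one.

**Lemma B.1.** *Let $D,\Gamma\ge1$. Let $\Xi\subset\mathbb C^2$ have diameter at most $D$ and $O(1)$ points in each unit ball. Suppose that, for every rectangle $Q$ with sides at least one, each translate of $Q\times Q$ contains at most $\Gamma\,{\rm area}(Q)$ points of $\Xi$. If $(p,u)$ is supported on $\Xi$, and $t$ is independent of it with density $O(1)$ on $[-1,1]$, then*
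$$
H(p,u\,|\,\langle p+tu\rangle,t)\le\log\Gamma+\varepsilon\log D+C_\varepsilon.
$$

*Proof:* Since $|\Xi|=O(D^4)$, we may assume that $D$ is large in terms of $\varepsilon$. At a cost of $O(1)$, translate $\Xi$ so that it contains the origin.

The points of probability below $|\Xi|^{-2}$ form a class that contributes $O(1)$ to the entropy. Divide the other points into $O(\log D)$ classes, such that within a class the probabilities agree up to a factor two and the points are separated by a large absolute constant. Revealing the class costs $\log\log D+O(1)$.

Fix a class with $M$ points, condition on it, and put $A=MD^{-2\varepsilon}/\Gamma$. After renaming $\varepsilon$, it suffices to show
$$
H(\langle p+tu\rangle|t)\ge\log A-C_\varepsilon.\tag{16}
$$
We may assume $A\ge1$. For each $t$, call a value of $\langle p+tu\rangle$ *heavy* if its probability exceeds $1/A$. There are at most $A$ heavy values. If $\lambda$ is the overall probability of a heavy value, the left side of (16) is at least $(1-\lambda)\log A$.

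To each point associate the set
$$
\{(t,z)\in\mathbb R\times\mathbb C:\ |t|\le1,\ |z-p-tu|\le1\}.
$$
Under the map $(t,z)\mapsto(t/4,z/4D)$, it fills a constant fraction of a $\delta$-tube in the unit ball, with $\delta=1/4D$. The separation makes these tubes essentially distinct. From each set keep the slices where $\langle p+tu\rangle$ is heavy. The kept volumes sum to at least a constant times $\lambda Mv_\delta$, while their union has volume $O(Av_\delta)$.

We check the hypothesis of Theorem II.2 in the original coordinates. Let a convex body $\mathcal W$ contain some of the tubes, and let $\mathcal W_0$ be its slice at $t=0$. This slice contains a unit disc, and ${\rm vol}(\mathcal W)\ge{\rm area}(\mathcal W_0)/3$.

If the tubes of $(p,u)$ and $(p',u')$ lie in $\mathcal W$, convexity puts
$$
p,\qquad p',\qquad\tfrac12\big(p+p'\pm(u-u')\big)
$$
in $\mathcal W_0$. Thus $p-p'$ and $u-u'$ lie in $\mathcal W_0-\mathcal W_0$. A planar convex body lies in a rectangle of at most twice its area, so $\mathcal W_0-\mathcal W_0$ lies in a rectangle of area at most $8\,{\rm area}(\mathcal W_0)$. Therefore $\mathcal W$ contains at most $24\Gamma\,{\rm vol}(\mathcal W)$ tubes. After scaling, this is the required hypothesis with constant $O(\Gamma)$.

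Theorem II.2 now gives $D^{-\varepsilon}\lambda^qM/\Gamma\le C_\varepsilon A$, so $\lambda\le C_\varepsilon D^{-\varepsilon/q}$. Since $\log A=O(\log D)$, we have $\lambda\log A\le C_\varepsilon$, which proves (16). ∎

## Appendix C: Proof of Proposition V.5

Suppose that a compact set contains a unit segment in every direction, and that its $1/D$-neighborhood has volume at most $D^{-\eta}$ for some $\eta>0$ and arbitrarily large $D$. Constants in this appendix may depend on the set.

Consider the directions $(1,u/D)$, where $u$ is a Gaussian integer with $|u|\le D$. A constant fraction of the corresponding segments cross a common slab of height $1/4$. After rescaling, we obtain a set $\mathcal U$ of Gaussian integers, of size of order $D^2$, and points $p(u)=O(D)$, such that
$$
\int_{-1}^1\big|\{\langle p(u)+tu\rangle:u\in\mathcal U\}\big|\,dt=O(D^{2-\eta}).
$$

Let $2^B$ be a large constant multiple of $D$, and take $\omega$ as in Appendix A with $\kappa=2^B$. Let $u$ be uniform on $\mathcal U$, $A\sim\mathcal N_{\mathbb C}(0,2^{2B})$ and $E\sim\mathcal N_{\mathbb C}(0,2^{4B-1})$, all independent. Encode $W_2$ in $(u,A)$ and $W_1$ in $E$, and send
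$$
X_2=\tfrac12\big(p(u)-ju/\omega\big)+A,\qquad X_1=\tfrac12\big(p(u)+ju/\omega\big)-A+E.
$$
The power constraints hold for large $D$.

The quantity $2j\omega Y_2$ estimates $u$ with mean square error $O(1)$. Hence receiver 2 supports the rate
$$
I(u,A;Y_2)\ge\log|\mathcal U|+2B-O(1)=4B-O(1).
$$
The interference at receiver 1 is (15) plus a term of power $O(1)$. By Jensen's inequality, its rounded value has entropy at most $(2-\eta)B+O(1)$ given $\Theta$. So receiver 1 supports the rate
$$
I(E;Y_1|\Theta)\ge(2+\eta)B-O(1).
$$
The sum rate is at least $(6+\eta)B-O(1)$, which contradicts the assumed bound. ∎
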